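# A Short Convergence Proof for Gradient Balancing in Finite-Sum Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang & Kwok (2025) claim that their data ordering method JoGBa approaches Pareto stationarity at the rate $\mathcal O((KT)^{-2/3}+T^{-1})$ over $T$ epochs on $K$ samples. We show that this theorem is false as stated, already for two objectives in one dimension. With their per-step MGDA weights, no ordering rule attains the bound. With their ordering rule, no choice of weights attains it. We then correct both components and prove the claimed inequality, with the same step size and the same constants, for any number of objectives. The proof is self-contained and amounts to taking the Euclidean norm, over epochs, of two linear inequalities. With one objective the corrections change nothing, so the argument also gives a short proof of the nonconvex rate of GraB.

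## 1 Introduction

Training one model on several tasks leads to the problem

$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=[\mathcal L_1(w),\dots,\mathcal L_M(w)],\qquad \mathcal L_m(w)=\frac1K\sum_{i=1}^K\ell_m(w,\xi_i).$$

Progress is measured by $G(w)=\min_{\lambda\in\Delta^M}\|\nabla\mathcal L(w)\lambda\|$, where $\Delta^M$ is the probability simplex and $\|\cdot\|$ is the Euclidean norm. This quantity vanishes exactly at Pareto stationary points.

The main theorem of Yang & Kwok (2025, Theorem 3.9) concerns the iterates $w_t$ at the start of each epoch of JoGBa. For the step size

$$\alpha=\min\{\alpha_1,\alpha_2\},\qquad \alpha_1=\sqrt[3]{\frac{\Delta}{32KA^2\sigma^2F_1^2T}},\qquad \alpha_2=\frac1{26(K+A)(F+F_1)},\tag{1}$$

it asserts that

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,G(w_t)^2\le 11\sqrt[3]{\frac{A^2F_1^2\Delta^2(F^2+\sigma^2)}{K^2T^2}}+\frac{\sigma^2}T+\frac{65\Delta(F+F_1)}T+\frac{8\Delta AF_1}{KT}.\tag{2}$$

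Here $F=\sqrt Mf$ and $F_1=\sqrt Mf_1$, where $f$ and $f_1$ are Lipschitz constants of the sample losses and of their gradients. The constant $\sigma$ bounds the gradient noise, $A$ is the balancing bound, and $\Delta=\max_m\mathcal L_m(w_0)-\min_m\inf\mathcal L_m$.

Our aim is a simple proof of (2). **For JoGBa as written there is no proof, because the statement is false.** We prove (2) for a corrected algorithm instead. The results are the following.

- Two counterexamples show that the weighting rule and the ordering rule must both change (Propositions 3.1 and 3.2).
- After these changes, (2) holds with step size (1), for MGDA weights and for fixed weights. Bounded gradients are not needed (Theorem 3.7).
- The proof uses one smoothness constant and one elementary lemma on prefix sums, which we also prove. No recursion is squared or unrolled.

## 2 Related Works

### 2.1 Permutation-based SGD for Finite-Sum Optimization

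The closest earlier result is the convergence theorem for GraB (Lu et al., 2022), a single-objective bound of the same shape as (2). It rests on the reordering inequality of Harvey & Samadi (2014), whose idea also appears in work of Chobanyan. We use that inequality too, as Lemma A.1(b).

Cooper et al. (2023) avoid GraB's stale mean by balancing differences of gradients. They also point out that the reordering guarantee does not automatically extend to several orders running in parallel. Li et al. (2025) give a modular analysis of GraB. They bound the squared order error by the order errors and gradient norms of the two preceding epochs, and feed this into a general convergence theorem. Like Lu et al., they track three smoothness constants.

Our argument keeps the stale mean. It measures the order error on the gradients that the algorithm actually computes, and bounds all staleness by one sequence. The resulting inequalities are linear, so the triangle inequality solves them.

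### 2.2 Gradient-based Multi-objective Optimization

MGDA (Désidéri, 2012) steps against the shortest convex combination of the objective gradients. With full gradients it attains the rate $\mathcal O(1/T)$ (Fliege et al., 2019). With sampled gradients its direction is biased (Liu & Vicente, 2021), and it can fail to converge (Zhou et al., 2022). Proposition 3.1 is a version of this failure that survives every choice of permutations.

The ingredients of our weighting rule have precedents. Hu et al. (2020) apply MGDA to accumulated updates, and Xu et al. (2025) hold its weights fixed for several steps. Our descent step follows Chen (2026), who compares the lengths of the exact and inexact MGDA directions instead of the directions themselves.

## 3 Proposed Method

### 3.1 Two Obstacles for Multiple Sample Orderings

JoGBa keeps one order $\pi_t^m$ per objective. At step $k$ of epoch $t$ it computes $g_{t,k}^m=\nabla\ell_m(w_t^{(k)},\xi_{\pi_t^m(k)})$ for each $m$. It chooses weights $\lambda$ from these gradients and moves by $-\alpha\sum_m\lambda_mg_{t,k}^m$.

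The next orders are built from one running sum $s$, which is shared by all objectives and reset to zero in each epoch. Put $v_0=0$ and $v_{t+1}=\frac1K\sum_{k,m}g_{t,k}^m$. Each vector $z=g_{t,k}^m-v_t$ in turn receives a sign $\epsilon=\texttt{Balancing}(s,z)$, and $s$ becomes $s+\epsilon z$. The greedy implementation returns $+1$ exactly when $\|s+z\|_\infty\le\|s-z\|_\infty$. Each list of samples is then *reordered*: those signed $+1$ come first in their old order, followed by those signed $-1$ in reverse.

Both counterexamples have $d=1$ and $M=2$, and satisfy all assumptions of the claimed theorem. In dimension one the greedy rule has $A=1$ on all inputs, since $\bigl||s|-|z|\bigr|\le\max\{|s|,|z|\}$.

**Proposition 3.1 (No ordering suffices).** *There is an instance with $K=3$ on which per-step MGDA weights and step size (1) give $G(w_t)=1/3$ for all $t$, however the orders are chosen. Hence (2) fails for all large $T$.*

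**Proposition 3.2 (No weighting suffices).** *For every large $T$ there is an instance with $K=800$, and an initial order, on which JoGBa with greedy balancing and step size (1) violates (2), however the weights in $\Delta^M$ are chosen.*

Appendix A.1 gives both constructions. They correspond to two gaps in the argument of Yang & Kwok. Their Lemma C.1 replaces step-dependent weights by a fixed vector. Their Lemma C.2 treats a single order and applies a bound on signed sums to unsigned sums.

### 3.2 Sample Ordering with Epoch-wise Weights

Algorithm 1 makes one change for each obstacle. Every objective gets its own running sum and stale mean, as in the separate-ordering baseline of Yang & Kwok. In addition, MGDA is applied to the epoch means, and the new weights are applied retroactively to the epoch just completed.

**Algorithm 1** Gradient balancing with epoch-wise weights.

**Input:** $w_0$, orders $\pi_0^m$, weights $\lambda_0\in\Delta^M$, step size $\alpha$, and $V_0=[v_0^1,\dots,v_0^M]=0$.

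For $t=0,\dots,T-1$:

1. Set $w_t^{(1)}=w_t$ and $s^1=\dots=s^M=0$.
2. For $k=1,\dots,K$:
   - For each $m$, compute $g_{t,k}^m$ and $\epsilon_{t,k}^m=\texttt{Balancing}(s^m,g_{t,k}^m-v_t^m)$. Add $\epsilon_{t,k}^m(g_{t,k}^m-v_t^m)$ to $s^m$.
   - Set $w_t^{(k+1)}=w_t^{(k)}-\alpha\sum_m\lambda_{t,m}g_{t,k}^m$.
3. For each $m$, reorder $\pi_t^m$ by its signs to get $\pi_{t+1}^m$, and set $v_{t+1}^m=\frac1K\sum_kg_{t,k}^m$.
4. Choose $\lambda_{t+1}\in\arg\min_{\lambda\in\Delta^M}\|V_{t+1}\lambda\|$.
5. Set $w_{t+1}=w_t^{(K+1)}-\alpha KV_{t+1}(\lambda_{t+1}-\lambda_t)$.

The algorithm evaluates as many gradients as JoGBa, and its net update is

$$w_{t+1}=w_t-\alpha KV_{t+1}\lambda_{t+1}.\tag{3}$$

We also allow *fixed weights*, meaning $\lambda_{t+1}=\lambda_0$ in step 4. The correction in step 5 is then zero. For $M=1$, Algorithm 1 coincides with both JoGBa and GraB.

### 3.3 Theoretical Analysis

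Fix $p\in[2,\infty]$, so that $\|\cdot\|_p\le\|\cdot\|$, and suppose that $0<\Delta<\infty$.

**Assumption 3.3 (Smoothness).** $\|\nabla\ell_m(w,\xi_i)-\nabla\ell_m(w',\xi_i)\|\le f_1\|w-w'\|_p$ for all $m,i,w,w'$.

**Assumption 3.4 (Gradient noise).** $\|\nabla\ell_m(w,\xi_i)-\nabla\mathcal L_m(w)\|\le\sigma$ for all $m,i,w$.

**Assumption 3.5 (Balancing bound).** For each running sum in each epoch, the inputs $z_1,\dots,z_K$ and their signs satisfy $\max_k\|\sum_{j\le k}\epsilon_jz_j\|_p\le A\max_j\|z_j\|$.

Every choice of signs satisfies the last inequality with $A=K$, so we always take $A\le K$.

The case $p=\infty$ is the setting of the original proof. That proof applies the balancing bound after rescaling, as above, and uses smoothness from $\ell_\infty$ to $\ell_2$ in its Lemma C.1. Lu et al. (2022) assume this form of smoothness explicitly. The case $p=2$ is the fully Euclidean setting. The norms in Assumptions 3.3 and 3.5 must match, since otherwise (2) can fail even for $M=1$ (Appendix A.1).

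**Proposition 3.6.** *Under Assumptions 3.3–3.5, if $\alpha f_1(K+A)\le1/26$, then Algorithm 1 with MGDA weights or fixed weights satisfies*

$$\sum_{t=0}^{T-1}G(w_t)^2\le\frac{5\Delta}{4\alpha K}+70\alpha^2f_1^2\sigma^2(K^2+A^2T)+8f_1\Delta.$$

Appendix A.2 contains the proof. Substituting (1), as done in Appendix A.3, gives the main result.

**Theorem 3.7.** *Under Assumptions 3.3–3.5, Algorithm 1 with step size (1), and with MGDA weights or fixed weights, satisfies (2) for every $M$ and $T$. The bound holds on every run, and with $\sigma^2$ in place of $F^2+\sigma^2$. The losses need not be Lipschitz: $F$ may be any nonnegative number.*

**Remark 3.8 (Joint balancing).** One can also balance jointly, by stacking the $M$ centered gradients into a vector of $\mathbb R^{dM}$ and giving them a common sign. If Assumption 3.5 holds for the stacks, the proof of Proposition 3.6 applies with $\sqrt MA$ in place of $A$. Since $f_1\sqrt MA=F_1A$, Theorem 3.7 holds unchanged.

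## 4 Conclusion

The bound claimed for JoGBa fails for two independent reasons: per-step MGDA weights are biased, and a shared running sum can stay small while no order improves. After both are corrected, the full bound follows from a short deterministic argument. We do not claim that these are the only possible corrections. In particular, we leave open whether the correction in step 5 can be omitted for MGDA weights.

## A Proofs

### A.1 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Let $h(w)=w^2/2$ for $|w|\le1$ and $h(w)=|w|-1/2$ otherwise. Give the first objective the sample losses $(3h,-h,-h)$ and the second $(h,h,-h)$. Then $\mathcal L_1=\mathcal L_2=h/3$. With $w_0=2$, the assumptions hold for $f=f_1=\sigma=3$ and $\Delta=1/2$, and (1) gives $\alpha<1$.

On $w\ge1$ the sample gradients are $(3,-1,-1)$ and $(1,1,-1)$. Any two orders pair these numbers in one of two ways:

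| Pairs of gradients | MGDA combinations |
|---|---|
| $(3,1),\ (-1,1),\ (-1,-1)$ | $1,\ 0,\ -1$ |
| $(3,-1),\ (-1,1),\ (-1,1)$ | $0,\ 0,\ 0$ |

In whatever sequence the pairs occur, the iterate stays within $\alpha$ of $2$ and ends the epoch at $2$. The left side of (2) is therefore $1/9$, while the right side tends to $0$. ∎

Yang & Kwok write $\mathcal L_m$ as a sum but treat it as an average in their proof. The example also works for sums, with $G(w_t)=1$.

*Proof of Proposition 3.2.* For $0<r\le1/2$, define

$$\varphi_r(w)=\int_{-\infty}^w\Big[(r-|x|)_++\big(1-\tfrac{r^2}2\big)(1-|x+2|)_+\Big]dx.$$

Then $\min\varphi_r=0$, $\varphi_r(0)=1$ and $\varphi_r'(0)=r$. The derivative is 1-Lipschitz, takes values in $[0,1]$, and vanishes for $r\le|w|\le1$.

Give both objectives the same losses in the same initial order, namely eight blocks of 100 copies each of

$$w,\quad w+\varphi_r,\quad -w+\varphi_r,\quad -w,\quad -w,\quad -w+\varphi_r,\quad w+\varphi_r,\quad w.$$

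Thus $\mathcal L_1=\mathcal L_2=\varphi_r/2$. With $w_0=0$, the assumptions hold for $f=\sigma=2$, $f_1=A=1$ and $\Delta=1/2$. These constants do not depend on $r$, so we may define $\alpha$ by (1) and then set $r=100\alpha<1/2$.

In the first epoch the two gradients agree at every step, so the weights have no effect. The eight blocks move the iterate along

$$0\to-r\to-2r\to-r\to0\to r\to2r\to r\to0,$$

because $\varphi_r'$ is evaluated only where it vanishes. All computed gradients are $\pm1$ and they sum to zero, so $v_1=0$.

At each step, the first objective meets $s=0$ and receives the sign $+1$. The second presents the same nonzero vector, receives $-1$, and returns $s$ to zero. Hence the first order is kept and the second is reversed. The list of losses is a palindrome, so every epoch repeats the first.

The left side of (2) is thus $(r/2)^2=2500\alpha^2$. For large $T$ we have $\alpha^3=\Delta/(256KT)$, and the right side is

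$$11\cdot24^{1/3}\cdot256^{2/3}\alpha^2+\mathcal O(1/T)\le1280\alpha^2+\mathcal O(\alpha^3).$$

So (2) fails for large $T$. ∎

*Why the norms must match.* Take $M=1$, $d=4500$, $K=3d$ and $w_0=0$. List as losses the $d$ coordinate functions, then $d$ copies of $\varphi_r(\langle\mathbf 1,w\rangle/\sqrt d)$, then the negatives of the coordinate functions. Valid Euclidean constants are $f=f_1=1$, $\sigma=2$ and $\Delta=1/3$. Use (1) with $A=1$, and put $r=\alpha\sqrt d$.

The iterate moves to $-\alpha\mathbf 1$, rests there, and returns to $0$. All greedy signs are $+1$, so every epoch is the same, and the $\ell_\infty$ balancing bound holds on this run with $A=1$. The left side of (2) is $r^2/9=500\alpha^2$. For large $T$ the right side is $11\cdot5^{1/3}\cdot128^{2/3}\alpha^2+\mathcal O(\alpha^3)<480\alpha^2$.

### A.2 Proof of Proposition 3.6

For a sequence $z=(z_1,\dots,z_K)$ with mean $\bar z$, define the seminorm

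$$D(z)=\max_k\Big\|\sum_{j\le k}(z_j-\bar z)\Big\|_p.$$

Put $\eta=\alpha K$, $\kappa=\eta f_1\le1/26$ and $S=\sqrt{f_1\Delta}$. We track the drift, the order error and the length of the update direction:

$$e_t=f_1\max_{k\le K}\|w_t^{(k)}-w_t\|_p,\qquad H_t=\max_mD(g_{t,1}^m,\dots,g_{t,K}^m),\qquad u_t=\|V_t\lambda_t\|.$$

Note that $u_0=0$. Set $e_{-1}=\sqrt2S$ and $\delta_t=e_{t-1}+\kappa u_t+e_t$.

**Step 1: $\delta_t$ bounds all staleness.** For $t\ge1$, smoothness and (3) show that the gradients computed for the same sample and objective in epochs $t-1$ and $t$ differ by at most $\delta_t$.

The vectors $g_{t,k}^m$, $v_{t+1}^m$ and $v_t^m$ lie within $\sigma+e_t$, $e_t$ and $e_{t-1}+\kappa u_t$ of $\nabla\mathcal L_m(w_t)$, respectively. For $t=0$ the last claim reads $\|\nabla\mathcal L_m(w_0)\|^2\le2f_1\Delta$. It holds because a gradient step of size $1/f_1$ lowers $\mathcal L_m$ by at least $\|\nabla\mathcal L_m(w_0)\|^2/(2f_1)$. Hence, for all $t\ge0$,

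$$\|g_{t,k}^m-v_t^m\|\le\sigma+\delta_t,\qquad\|v_{t+1}^m-v_t^m\|\le\delta_t.\tag{4}$$

**Step 2: two linear inequalities.** By the definition of $H_t$, the displacement $w_t^{(k+1)}-w_t$ is within $\alpha H_t$ of $-\alpha kV_{t+1}\lambda_t$ in $\|\cdot\|_p$. By (4), $\|V_{t+1}\lambda_t\|\le u_t+\delta_t$. Therefore

$$e_t\le\alpha f_1H_t+\kappa(u_t+\delta_t).\tag{5}$$

By Assumption 3.5 and (4), the signed prefix sums of $g_{t,k}^m-v_t^m$ have $p$-norm at most $A(\sigma+\delta_t)$. Centering at the true mean $v_{t+1}^m$ adds at most $K\delta_t$. Apply Lemma A.1(b) to reorder these gradients, and then Lemma A.1(a) to their differences from the gradients of epoch $t+1$. This gives

$$2H_{t+1}\le H_t+A\sigma+(K+A)\delta_t+K\delta_{t+1}.\tag{6}$$

For the first epoch, Lemma A.1(a) and (4) give $2H_0\le K\sigma+K\delta_0$.

**Step 3: descent.** Write $|x|=(\sum_{t=0}^{T-1}x_t^2)^{1/2}$ for a sequence $x$, and put

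$$U=\Big(\sum_{t=1}^Tu_t^2\Big)^{1/2},\qquad E=|e|+\frac{\kappa U}2.$$

The vector $y=V_{t+1}\lambda_{t+1}$ is the shortest point in the convex hull of the $v_{t+1}^m$, so $\langle v_{t+1}^1,y\rangle\ge\|y\|^2$. Smoothness, (3) and $\|v_{t+1}^1-\nabla\mathcal L_1(w_t)\|\le e_t$ then yield

$$\mathcal L_1(w_t)-\mathcal L_1(w_{t+1})\ge\eta\big(u_{t+1}^2-e_tu_{t+1}-\tfrac\kappa2u_{t+1}^2\big).$$

For fixed weights, the same inequality holds with $\mathcal L\lambda_0$ in place of $\mathcal L_1$. Summing and applying Cauchy–Schwarz gives

$$U^2-UE\le\Delta/\eta.\tag{7}$$

In particular $U\le\sqrt{\Delta/\eta}+E$, so $\kappa U\le S/\sqrt{26}+E/26$.

**Step 4: take norms over epochs.** Delaying a sequence by one epoch and padding with zero does not increase $|\cdot|$. The definition of $\delta_t$, and (6) with its initial case, therefore give

$$|\delta|\le2E+\sqrt2S,\qquad 2|H|\le|H|+\sigma\sqrt{K^2+A^2T}+(2K+A)|\delta|.$$

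Let $B=\alpha f_1\sigma\sqrt{K^2+A^2T}$. Insert these bounds into (5) and use $\alpha f_1(3K+A)\le3/26$:

$$E\le B+\tfrac3{26}(2E+\sqrt2S)+\tfrac32\kappa U\le B+\frac{7.5E+12S}{26}.$$

Thus $18.5E\le26B+12S$. By Cauchy–Schwarz, $(26B+12S)^2\le28(70B^2+8S^2)$. Since $12\cdot28<18.5^2$, we obtain $12E^2\le70B^2+8S^2$.

Finally, $G(w_t)\le\|\nabla\mathcal L(w_t)\lambda_{t+1}\|\le u_{t+1}+e_t$. Together with (7), this gives

$$\sum_{t=0}^{T-1}G(w_t)^2\le(U+E)^2\le\tfrac54(U^2-UE)+12E^2\le\frac{5\Delta}{4\eta}+70B^2+8S^2.$$

The middle inequality holds because its two sides differ by $\frac1{16}\big[(2U-13E)^2+7E^2\big]$. ∎

### A.3 Proof of Theorem 3.7

Proposition 3.6 applies because $f_1\le F_1$ and $\alpha\le\alpha_2$. Divide its bound by $T$, and use $1/\alpha\le1/\alpha_1+1/\alpha_2$ and $70(\alpha KF_1)^2\le1$:

$$\frac1T\sum_{t=0}^{T-1}G(w_t)^2\le\Big[\frac{5\Delta}{4\alpha_1KT}+70(\alpha_1F_1A\sigma)^2\Big]+\frac{\sigma^2}T+\frac\Delta T\Big[\frac{65}2\Big(1+\frac AK\Big)(F+F_1)+8F_1\Big].$$

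The first bracket is absent if $\sigma=0$. Otherwise it equals

$$\frac{110}{\sqrt[3]{1024}}\sqrt[3]{\frac{A^2F_1^2\Delta^2\sigma^2}{K^2T^2}},$$

and the leading constant is below $11$. The second bracket equals

$$65(F+F_1)+\frac{8AF_1}K-\Big(1-\frac AK\Big)\Big(\frac{65}2(F+F_1)-8F_1\Big),$$

and the subtracted term is nonnegative because $A\le K$. ∎

### A.4 Technical Lemma

**Lemma A.1.** *Let $z=(z_1,\dots,z_K)$ have mean $\bar z$, and let $z'$ be its reordering by signs $\epsilon_1,\dots,\epsilon_K$. Then:*

*(a) $2D(z)\le K\max_j\|z_j\|_p$.*

*(b) (Harvey & Samadi, 2014) $\ 2D(z')\le D(z)+\max_k\|\sum_{j\le k}\epsilon_j(z_j-\bar z)\|_p$.*

*Proof.* (a) We have $\sum_{j\le k}(z_j-\bar z)=(1-\frac kK)\sum_{j\le k}z_j-\frac kK\sum_{j>k}z_j$. The absolute values of the coefficients sum to $2k(K-k)/K\le K/2$.

(b) Subtract $\bar z$ from every term, so that the total sum is zero. For some $k\ge0$, a given prefix of $z'$ consists either of the terms signed $+1$ among $z_1,\dots,z_k$, or of all terms except those signed $-1$ among $z_1,\dots,z_k$. Its sum is accordingly $\frac12\big(\sum_{j\le k}\epsilon_jz_j\pm\sum_{j\le k}z_j\big)$, and the triangle inequality finishes the proof. ∎
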